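# Tight Bounds on the Value of Randomization in Diffusion Auctions with Correlated Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When one item is sold to a known set of buyers, randomization is worth little. Even with correlated values, it raises the optimal dominant-strategy revenue by a factor of at most $5/3$. In an *auction on a network*, the buyers must also be willing to invite their neighbors. Bhattacharya, Dave, Dey and Nath characterized the randomized truthful auctions in this setting, and then optimized revenue over a class of deterministic auctions that never run a deficit.

We determine, up to constant factors, what such restrictions can cost among dominant-strategy, individually rational auctions, in the worst case over networks with $n$ buyers and over correlated priors. Against deterministic auctions that never run a deficit, randomization gains a factor between $n$ and $en$. Against all deterministic auctions, it gains a factor $\Theta(\log n/\log\log n)$. Both lower bounds hold on a path. The first needs only correlated values, and the second also correlates the values with the network. Both upper bounds hold on every network, profile by profile.

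## 1 Introduction

Myerson [16] showed that a revenue-optimal auction for one item and independent values can be taken to be deterministic. With correlated values this is nearly true: some deterministic auction earns $3/5$ of the revenue of any truthful-in-expectation auction [6].

In a *diffusion auction* [14], a buyer hears of the sale only through a chain of invitations, and nobody should gain by withholding one. Li, Hao and Zhao [13] characterized the deterministic truthful diffusion auctions. Bhattacharya et al. [2] extended the characterization to randomized auctions and set up revenue maximization with a possibly correlated prior. Their optimality theorem concerns i.i.d. values and *referral auctions*, which are deterministic and never run a deficit. This leaves open how much revenue lies in the randomized part of their characterization. We answer that question for correlated priors.

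### 1.1 Our contributions

All auctions compared below are dominant-strategy incentive compatible and individually rational.

1. On a path with $n$ buyers, a randomized deficit-free auction can earn arbitrarily close to $n$ times the revenue of every deterministic deficit-free auction. The values are correlated, but the links are independent of each other and of the values. On no network does the ratio exceed $en$ (Theorem 1).
2. If deterministic auctions may run a deficit, the ratio can still be $\Omega(\log n/\log\log n)$, under a prior that also correlates the values with the network (Theorem 2). The randomized auction used here never pays a buyer.
3. This order is tight. On every network, every auction can be replaced by a lottery over deterministic auctions, possibly with deficits, that keeps an $\Omega(\log\log n/\log n)$ fraction of its revenue at every profile (Theorem 3).

We make no claim of a growing gap for i.i.d. values.

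### 1.2 Related work

Zhang, Zheng and Zhao [20] and Huang et al. [12] design deterministic diffusion auctions that approximate Myerson's revenue for i.i.d. values. Zhang et al. [19] use randomization to obtain prior-free welfare and revenue guarantees for bounded values. We know of no earlier bounds on the ratio between the optimal randomized and deterministic revenues of diffusion auctions under correlated priors.

Without a network, the closest result is the $5/3$ bound of Dobzinski, Fu and Kleinberg [6], which builds on Ronen's lookahead auction [17]. Unbounded gaps are known with several items [3]. A buyer who can hide neighbors resembles one with hard evidence [18] or with partially ordered types [5, 8].

Our proofs borrow several devices. Treating the top few bidders separately comes from [17], and Lemma 1 is close in spirit to the random scaling of prices in [4]. Domination is the critical-node relation of [14], and our contenders are a variant of the potential winners of [20]. Randomly shifted geometric grids are used in [10], and buying back an earlier commitment is studied in [1].

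## 2 Basic Problem Setup

We use the model of [2]. A *network* is a directed graph of potential links on a seller $s$ and $n$ buyers. The type of buyer $i$ is $\theta_i=(v_i,r_i)$, where $v_i\in[0,\infty)$ is her value and $r_i$ is a set of her out-neighbors. She may report any bid and any subset of $r_i$. The seller informs all his out-neighbors. A buyer is *reached* if a path of reported links leads to her from $s$.

An *auction* $\mathcal M=(g,p)$ assigns winning probabilities $g_i$ with $\sum_i g_i\le1$ and expected payments $p_i\in\mathbb R$. As in the optimal auction of [2], the item may remain unsold. The outcome depends only on the reports of reached buyers, and the others receive and pay nothing. Utilities are $v_ig_i-p_i$, and the revenue is $\mathrm{Rev}_{\mathcal M}(\theta)=\sum_ip_i(\theta)$. A negative payment is a *reward*.

A *prior* is a finitely supported distribution over type profiles. We write $P_n$ for the path $s\to1\to\dots\to n$.

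## 3 Design Desiderata

**Definition 1 (Truthfulness).** An auction is *truthful* if the following hold for every buyer $i$ and all reports of the others.

1. For each reported neighbor set, bidding $v_i$ maximizes her utility.
2. Her utility from bidding $v_i$ is non-decreasing in the reported neighbor set.
3. That utility is non-negative.

Conditions 1 and 2 are DDSIC in [2], and together they rule out every joint misreport. Condition 3 is individual rationality.

**Definition 2.** An auction is *deterministic* if every $g_i$ is $\{0,1\}$-valued. It is *deficit-free* if its revenue is non-negative at every profile.

Every truthful referral auction has both properties, as does IDM [14]. A randomized truthful deficit-free auction can be run with no deficit and no negative utility for every outcome of its coins: charge the winner $i$ the amount $p_i^+/g_i$, and hand each buyer $j$ the fraction $p_j^-/\sum_\ell p_\ell^+$ of it.

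We use the following standard consequences of Myerson's characterization [16, 2].

**Fact 1.** Fix a truthful auction, $r_i$ and $\theta_{-i}$. Then $g_i$ and $p_i$ are non-decreasing in the bid, and truthful utility is continuous in the value. If the auction is deterministic, all winning bids carry one payment, which is at most each of those bids. All losing bids also carry one payment, which is at most $0$.

## 4 Deficit-Free Auctions: A Linear Gap

**Theorem 1.**

(a) *For every $n$ and $\gamma>0$ there are a prior on $P_n$ and a truthful deficit-free auction whose expected revenue is positive and at least $n-\gamma$ times that of every deterministic truthful deficit-free auction. Under this prior the values are correlated, and the links are present independently of each other and of the values.*

(b) *For every network with $n$ buyers, every prior and every truthful auction $\mathcal M$, some deterministic truthful deficit-free auction earns at least $1/(en)$ of the expected revenue of $\mathcal M$.*

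**Discussion.** Once a buyer is offered a low price for stopping the diffusion, a deterministic auction can pass the item beyond her only by rewarding her. It then owes the same reward at all her lower bids. We build a prior under which these rewards can almost never be financed. A randomized auction finances them by selling a small probability of winning.

Part (b) rests on a single-buyer rounding, which we use again in §6.

**Lemma 1.** *For every truthful auction $(g,p)$ there are random price rules $\pi_i(r_i,\theta_{-i})\in[0,\infty]$ that depend only on the reports of reached buyers and, in every realization, are non-increasing in $r_i$. At every profile and for every reached $i$,*
$$\mathbb E\big[\pi_i\mathbf 1\{\pi_i\le v_i\}\big]\ge p_i/e .$$

*Proof.* Fix $r_i$ and $\theta_{-i}$, and let $U(y)=yg_i(y)-p_i(y)$. Draw $\xi$ uniformly from $[0,1]$, once for all profiles, and put
$$\pi_i=\tfrac1e\sup\big(\{0\}\cup\{y>0:U(y)\le\xi y\}\big).$$
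Since $U$ is non-decreasing in $r_i$, this price is non-increasing in $r_i$.

We may assume $p:=p_i(v_i)>0$, so $v_i>0$. For $v_i\le y<z$, truthfulness gives $U(z)\ge zg_i(y)-p_i(y)$. Hence
$$\frac{U(z)}z-\frac{U(y)}y\ \ge\ p_i(y)\Big(\frac1y-\frac1z\Big)\ \ge\ \int_y^z\frac p{x^2}\,dx .$$
On $[v_i,\infty)$ the function $U(y)/y$ is therefore continuous and strictly increasing, with values in $[0,1]$. So it equals $\Pr[e\pi_i\le y]$ there. The expectation is thus at least $\int_{v_i}^{ev_i}\frac xe\cdot\frac p{x^2}\,dx=p/e$. ∎

*Proof of Theorem 1.* For (b), pick a buyer $i$ uniformly and, if she is reached, offer her the item at price $\pi_i$. Each realization is deterministic, truthful and deficit-free. By Lemma 1, the average revenue at each profile is at least $\sum_ip_i/(en)$. Some realization is at least as good as the average under the prior.

The proof of (a) has four parts.

**Part 1: the prior.** Fix $\varepsilon\in(0,1/2]$ and an integer $t\ge n^3/\varepsilon$. Set
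$$m=t^2,\quad Q=\varepsilon^{-nm},\quad \delta=\frac{\varepsilon}{4Q},\quad H_k=2(\varepsilon\delta)^{-(k-1)},\quad C_k=2QH_k .$$
Buyer $k$ has the *passing values* $w_k(y)=QH_k(1+y/m)$ for $y\in[m]$. They lie in $(QH_k,C_k]$. For each word $z\in[m]^{k-1}$ she also has the *terminal value*
$$x(z)=H_k\,\varepsilon^{-\sum_{j<k}(m-z_j)}\in[H_k,QH_k].$$
Raising one letter of $z$ by one multiplies $x(z)$ by $\varepsilon$.

Values are drawn in order. Suppose buyers $1,\dots,k-1$ have the passing values $w_1(z_1),\dots,w_{k-1}(z_{k-1})$. Then $v_k$ equals $x(z)$ with probability $H_k/(2x(z))$, each passing value with probability $\delta/m$, and $0$ otherwise. After the first non-passing value, all values are $0$. Independently, each link $k\to k+1$ is present with probability $\varepsilon$.

Let $A_k=\delta^{k-1}H_k/2=\varepsilon^{-(k-1)}$. Each word contributes $A_k/m^{k-1}$ to $\mathbb E[v_k]$ through its terminal value. Passing values contribute at most $\delta^kC_k=\varepsilon A_k$. Thus
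$$\sum_{j\le k}\mathbb E[v_j]\le\frac{1+\varepsilon}{1-\varepsilon}A_k\le(1+4\varepsilon)A_k. \tag{1}$$
The probability that exactly $k$ buyers are reached lies between $(1-\varepsilon)/A_k$ and $1/A_k$.

**Part 2: the randomized auction.** For a reached buyer $j$, let $x_j=x(z)$ if the earlier bids are passing values spelling $z$, and let $x_j=H_j$ otherwise. Put $c_j=\varepsilon H_j+(1-\varepsilon)x_j$. Call $j$ *live* if every $i<j$ bids at most $C_i$.

Let $a$ be the last live buyer with $v_a\ge H_a$. If there is none, nothing happens. Otherwise:

- If $v_a\ge x_a$, buyer $a$ gets the item and pays $c_a$.
- If $v_a<x_a$, she gets it with probability $\varepsilon$ and pays $\varepsilon H_a$.
- Each $j<a$ receives the reward $C_j-c_j$.

A buyer cannot affect whether she is live, and she gets nothing if she is not. For a live buyer $j$ there are two cases.

*Case 1: no reached $i>j$ has $v_i\ge H_i$.* Buyer $j$ gets her favorite among the probability–payment pairs $(0,0)$, $(\varepsilon,\varepsilon H_j)$ and $(1,c_j)$. Her utility is $\varepsilon(v_j-H_j)^++(1-\varepsilon)(v_j-x_j)^+$.

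*Case 2: some reached $i>j$ has $v_i\ge H_i$.* The first such $i$ is live exactly when $v_j\le C_j$. So $j$ receives $C_j-c_j$ if $v_j\le C_j$, and otherwise buys at $c_j$. Truthful bidding is optimal and gives $\max(v_j,C_j)-c_j$, which is at least the utility in Case 1.

Not forwarding leads to Case 1, so the auction is truthful. The rewards total at most $\sum_{j<a}C_j\le\varepsilon^2H_a$, so it is deficit-free. When the last reached buyer has a terminal value $x(z)$, the revenue is at least $(1-\varepsilon)x(z)$. The expected revenue is therefore at least $(1-\varepsilon)^2n$.

**Part 3: a deterministic auction can rarely pay a reward.** Fix a deterministic truthful deficit-free auction. For $z\in[m]^{k-1}$, let $\theta(z)$ be the profile in which exactly $k$ buyers are reached, the first $k-1$ bids spell $z$, and $v_k=x(z)$. Call $z$ *sold* if buyer $k$ wins at $\theta(z)$ and pays more than $\varepsilon x(z)$.

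For $j<k$, let $S=S_{jk}$ be the set of sold words of length $k-1$ at which $j$ receives a positive reward. We claim that
$$|S_{jk}|\le n\,m^{k-1}/t. \tag{2}$$

Write $e_i$ for the $i$-th unit vector. Delete from $S$ every $z$ of either of the following kinds, both defined with respect to the original $S$.

- None of $z+e_j,\dots,z+te_j$ lies in $S$. A line in direction $j$ has at most one such point in any $t$ consecutive positions, hence at most $m/t=t$ in all.
- For some $i<k$ with $i\ne j$, no $z+be_i$ with $b\ge t$ lies in $S$. A line in direction $i$ has at most $t$ such points.

At most $(k-1)t\,m^{k-2}\le n\,m^{k-1}/t$ words are deleted. It suffices to show that none survives.

Suppose $z$ survives, and take $z'=z+ae_j\in S$ with $1\le a\le t$. Let $\theta^*$ be $\theta(z)$ with the bid of $k$ replaced by $x(z')$. This is also $\theta(z')$ with the bid of $j$ lowered. By Fact 1, $j$ loses at $\theta^*$ and is rewarded. Since there is no deficit, some buyer $i\ne j$ wins. As $z$ is sold and $x(z')\le\varepsilon x(z)$, buyer $k$ loses at $\theta^*$. So $i<k$.

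Take $z''=z+be_i\in S$ with $b\ge t\ge a$, and raise the bid of $i$ in $\theta^*$ to $w_i(z''_i)$. Buyer $i$ still wins. But the new profile is $\theta(z'')$ with the bid of $k$ changed to $x(z')\ge x(z'')$, so $k$ also wins. This contradiction proves (2).

**Part 4: the deterministic revenue.** Let $\sigma_k$ be the fraction of words in $[m]^{k-1}$ that are sold. Suppose that a word $z$ of length $k-1$ and its prefix $y$ of length $j-1<k-1$ are both sold. At $\theta(z)$, buyer $j$ can stop forwarding and bid $x(y)$. This gives her utility at least $w_j(z_j)-x(y)>0$. She loses at $\theta(z)$, so she must be rewarded there, and $z\in S_{jk}$.

Counting the sold prefixes of a uniform word in $[m]^{n-1}$ and using (2), we obtain
$$\sum_k\sigma_k\le1+n^3/t\le1+\varepsilon .$$
Given that exactly $k$ buyers are reached, terminal values of buyer $k$ yield expected revenue at most $(\sigma_k+\varepsilon)A_k$. By (1), all other sales yield at most $4\varepsilon A_k$. The expected revenue is thus at most $1+\varepsilon+5\varepsilon n$. Comparing with Part 2 and taking $\varepsilon$ small proves (a). ∎

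## 5 A Lower Bound When Deficits Are Allowed

The preceding argument used the absence of deficits in an essential way. A smaller gap remains without it.

**Theorem 2.** *Let $k\ge2$ be an integer and $n\ge k^{k+3}$. There are a prior on $P_n$, correlating the values with each other and with the links, and a truthful auction that pays no rewards, whose expected revenue is positive and at least $k/(5e)$ times that of every deterministic truthful auction. In particular, the ratio can be $\Omega(\log n/\log\log n)$.*

**Discussion.** A cash reward goes to every losing type, including those with no interest in the item. A free lottery ticket need only go to the types that value it.

### 5.1 The ticket auction and an illustrative example

Fix prices $c_j>0$ and $\eta\in(0,1)$. Visit the reached buyers of $P_n$ in order, and let $\mu_j$ be the probability not yet allocated when $j$ is visited.

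- If $j$ does not forward, she gets $\mu_j$ and pays $\mu_jc_j$ when $v_j\ge c_j$. Otherwise she gets nothing.
- If $j$ forwards, she gets $\mu_j$ and pays $\mu_jc_j$ when $v_j>c_j/(1-\eta)$. She gets $\eta\mu_j$ for free when $0<v_j\le c_j/(1-\eta)$, and nothing when $v_j=0$.

The number $\mu_j$ does not depend on $\theta_j$, and each bid selects the best available option for that value. Forwarding raises the utility from $\mu_j(v_j-c_j)^+$ to $\mu_j\max(\eta v_j,v_j-c_j)$. So the auction is truthful.

It already helps with two independent buyers. Let $v_1$ be $0$, $3$ or $4$ with probabilities $0.8$, $0.1$ and $0.1$. Let $v_2=12$, and let the link $1\to2$ be present independently with probability $0.2$. With $(c_1,c_2)=(3,12)$ and $\eta=1/4$, the ticket auction earns $0.8\cdot0.6+0.2\cdot11.4=2.76$.

A deterministic auction in which buyer 1, when alone, loses with bid $3$ earns at most $0.8\cdot0.4+0.2\cdot12=2.72$. Otherwise her type with value $4$ must have utility at least $1$ after forwarding. Either that type wins and pays at most $3$, or all three types receive at least $1$. The revenue is then at most $0.8\cdot0.6+0.2\cdot11.1=2.70$.

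### 5.2 Proof of Theorem 2

**Part 1: the prior.** Let $M=k^{k+2}$. Split the first $kM$ buyers into $k$ consecutive blocks, and write $(a,y)$ for the $y$-th buyer of block $a$. Put $d_a=k^{a+1}/(k-1)$, so that $k^a+1\le d_a\le2k^a$.

For $1\le b\le k$ and $z\in[M]^b$, define a profile $\theta(z)$ as follows.

- The last reached buyer is $(b,z_b)$, and her value is $k^b$.
- For each $a<b$, buyer $(a,z_a)$ has value $d_a$.
- All other values are $0$.

Give this profile weight $\omega(z)=(kM)^{-b}$.

For each $a<b$, let $\theta(z,a)$ be $\theta(z)$ with the value of $(a,z_a)$ set to $0$, and add $\omega(z)/k^2$ to its weight. This profile does not depend on $z_a$, so its total weight is $M\omega(z)/k^2=k^k\omega(z)$. The prior is proportional to these weights, and we compute revenues without normalizing.

**Part 2: the randomized revenue.** Run the ticket auction with $\eta=1/k$, price $k^a$ throughout block $a$, and arbitrary prices after block $k$. At $\theta(z)$ it earns $(1-1/k)^{b-1}k^b\ge k^b/e$. Each length $b$ contributes at least $1/e$, and the revenue is never negative. The total is at least $k/e$.

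**Part 3: the deterministic revenue.** Fix a deterministic truthful auction. At $\theta(z,a)$ a winner pays at most $k^b$. Winners' payments at all these profiles contribute at most $\sum_b(b-1)/k^2\le1$.

Call $z$ *sold* if the last reached buyer wins at $\theta(z)$. We divide the profiles $\theta(z)$ into three cases.

*Case 1: some $(a,z_a)$ with $a<b$ loses and receives at least $1$.* By Fact 1 she receives the same reward at $\theta(z,a)$. That costs at least $k^k\omega(z)$, which cancels the weighted revenue at $\theta(z)$. No reward is counted twice, because the profile $\theta(z,a)$ and the buyer $(a,z_a)$ together determine $z$.

*Case 2: Case 1 fails, and no prefix of $z$, including $z$ itself, is sold.* The revenue is at most $2k^{b-1}$. These profiles contribute at most $\sum_b2/k=2$.

*Case 3: Case 1 fails, and $z$ has a shortest sold prefix $y$, of length $a$.* We claim that the revenue is at most $k^a$. This is clear if $a=b$. If $a<b$, buyer $(a,z_a)$ can produce $\theta(y)$ by bidding $k^a$ and not forwarding. So her utility at $\theta(z)$ is at least $d_a-k^a\ge1$. Since Case 1 fails, she wins, and she pays at most $k^a$.

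The words extending $y$ have total weight $M^{-a}\sum_{b=a}^k k^{-b}\le2(kM)^{-a}$, so they contribute at most $2M^{-a}$. None of the words $y$ that occur is a prefix of another, and hence $\sum_yM^{-|y|}\le1$. This case contributes at most $2$.

The deterministic revenue is therefore at most $5$, and the ratio is at least $k/(5e)$. The largest admissible $k$ is $(1-o(1))\ln n/\ln\ln n$. ∎

## 6 A Matching Derandomization on Every Network

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every network with $n\ge3$ buyers and every truthful auction $\mathcal M$, there is a distribution over deterministic truthful auctions $\mathcal A$, not necessarily deficit-free, such that at every profile $\theta$,*
$$\mathbb E\big[\mathrm{Rev}_{\mathcal A}(\theta)\big]\ \ge\ c\,\frac{\ln\ln n}{\ln n}\,\max\{\mathrm{Rev}_{\mathcal M}(\theta),0\}.$$

Under any prior, some realization does at least as well as the average. So the order in Theorem 2 cannot be improved.

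We first outline the proof. We would like to post the prices of Lemma 1, but an early buyer with a low price may then take the item. Buyers whose values are polynomially small in $n$ can be bought out cheaply. Those with intermediate values are shut out by a random price floor, which falls into a given window of ratio $(\log n)^{1/4}$ with probability $\Omega(\log\log n/\log n)$. This fails when several high-value buyers lie on one chain of invitations. In that case a separate auction sells to one of them.

### 6.1 Domination

Fix a profile with a nonempty reached set $R$, and rank its buyers by bid, breaking ties by index. Let $v^{(c)}(S)$ be the $c$-th highest bid in $S$, or $0$ if $|S|<c$.

For $j\in R$, let $O_j$ be the set of other buyers that are reached when $j$ forwards to nobody. Buyer $j$ *dominates* every buyer in $R\setminus(O_j\cup\{j\})$. Two reached buyers are *rivals* if neither dominates the other. A *contender* is a buyer who outranks all her rivals.

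Let $m_j$ be the highest bid of a rival of $j$. Let $\Psi$ be the largest value of $\min(v_a,v_b)$ over rival pairs. An empty maximum is $0$.

**Fact 2.**

(a) Domination is a strict partial order. The dominators of a buyer form a chain, and so do the contenders. If $j$ dominates $i$, then $m_j\le m_i$.

(b) The set of dominators of $i$ does not depend on $\theta_i$. If $j=i$ or $j$ dominates $i$, then $O_j$ and the set of rivals of $j$ exclude $i$ and do not depend on $\theta_i$.

(c) Suppose $j$ dominates $x$ and $x$ dominates $y$. If $x$ is still reached after $j$ withdraws some invitations, then so is $y$.

(d) For any number $y$, at most $c$ buyers $j$ satisfy $v_j\ge y>v^{(c)}(O_j)$.

(e) A non-contender bids at most $\Psi$. Every contender has $m_j\le\Psi$, and some contender has $m_j=\Psi$.

*Proof.* The dominators of $i$ are the other buyers lying on every simple path from $s$ to $i$. They occur in the same order on all such paths, and these paths use no link leaving $i$. This gives the order properties in (a), as well as (b) and (c). Two contenders cannot be rivals. If $j$ dominates $i$, a buyer comparable with $i$ is equal to or comparable with $j$, so the rivals of $j$ are rivals of $i$.

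For (d), sort the buyers bidding at least $y$ by distance from $s$. Each lies in $O_j$ for every later $j$.

In (e), only the last assertion needs proof, and we may assume a rival pair exists. Among pairs attaining $\Psi$, take one whose higher-ranked member $a$ ranks as high as possible. A rival outranking $a$ would give a better such pair. So $a$ is a contender with $m_a=\Psi$. ∎

We read chains from the seller outward.

### 6.2 Buyout auctions

A *buyout auction* specifies three things for each reached buyer $j$, using only the reports of reached buyers.

- A *floor* $f_j\in[0,\infty]$, determined by the bids in $O_j$.
- A *price* $q_j\ge\max(f_j,m_j)$, independent of $v_j$ and non-increasing in $r_j$.
- A finite number $T_j(S)$ for each $S\subseteq R\setminus\{j\}$, determined by the bids in $O_j$ and in $S$, and non-decreasing in $S$.

Write $T_j=T_j(R\setminus\{j\})$ and $T_{ij}=T_j(R\setminus\{i,j\})$. Buyer $j$ *blocks* $i$ if $j$ dominates $i$, $j$ is a contender, $v_j>0$, and $v_j\ge\max(f_j,T_{ij})$.

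A blocked buyer receives and pays nothing. An unblocked buyer $i$ wins and pays $q_i$ if she is a contender, $v_i>0$, and $v_i\ge\max(q_i,T_i)$. Otherwise she receives the reward $(T_i-q_i)^+$.

**Lemma 2.** *A buyout auction has at most one winner and is truthful.*

*Proof.* Of two winners one, say $j$, would dominate the other, $i$. Since $q_j\ge f_j$ and $T_j\ge T_{ij}$, she would block $i$.

By Fact 2(b), being unblocked does not depend on $v_i$ and persists when $r_i$ grows. An unblocked $i$ wins above $\max(q_i,T_i)$, loses below it, and is indifferent at it. So truthful bidding is optimal and gives $\max(v_i-q_i,\,T_i-q_i,\,0)$. This is non-negative and non-decreasing in $r_i$. ∎

### 6.3 Four random auctions

For bounded $n$, the construction in Theorem 1(b) proves Theorem 3. So assume that $n$ is large, and put
$$L=\log_2n,\qquad\lambda=L^{1/4},\qquad K=n^3,\qquad\rho=(\ln L)/L .$$
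All implicit constants below are absolute.

Before seeing any report, make the following independent draws. Draw the price rules $\pi_j$ of Lemma 1 for $\mathcal M$. Make each buyer *active* with probability $1/2$. Draw $\zeta$ uniformly from $[0,1)$.

For a base $B$, the *levels* are the numbers $B^{\ell+\zeta}$ with $\ell\in\mathbb Z$. Let $\lceil y\rceil_B$ be the least level that is at least $y$, with $\lceil0\rceil_B=0$. An interval $(a,b]$ with $1<b/a\le B$ contains a level with probability $\ln(b/a)/\ln B$.

The first three auctions are buyout auctions in which inactive buyers have floor $\infty$. The floors stated are for active buyers.

**Auction $\mathcal A_\pi$.** Take $B=K^3$ and
$$f_j=\lceil v^{(2)}(O_j)/K\rceil_B,\qquad T_j(S)=v^{(2)}(S)/K,\qquad q_j=\max(f_j,m_j,\pi_j).$$

**Auction $\mathcal A_0$.** This is $\mathcal A_\pi$ with every $\pi_j$ replaced by $0$.

**Auction $\mathcal A_1$.** Take $B=L^4$, $t_j=v^{(3)}(O_j)$ and
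$$f_j=\lceil t_j/L\rceil_B,\qquad T_j(S)=\max\Big\{\frac{v^{(3)}(S)}K,\ \min\Big\{\frac{v^{(3)}(S)}{L^2},\,Kt_j\Big\}\Big\}.$$
Buyer $j$ *qualifies* if forwarding to some subset of $r_j$ gives a reached set $R'$ with both of these properties:

- $R'$ contains a buyer $x_j$ dominated by $j$ with $v_{x_j}\ge\max(2m_j,t_j/L)$;
- $v^{(3)}(R'\setminus\{j\})\le Lf_j$.

Set $q_j=\max(f_j,m_j)$ if $j$ qualifies, and $q_j=\infty$ otherwise. Qualifying is independent of $v_j$ and persists when $r_j$ grows.

**Auction $\mathcal A_2$.** Draw a uniform ordered pair $(a,b)$ of distinct buyers. If both are reached, offer $a$ the item at price $v_b$. This is truthful, since forwarding can only create an offer.

Every realization of each of the four auctions is deterministic and truthful. From now on, fix a profile and put
$$u=v^{(2)}(R),\qquad w=v^{(3)}(R).$$
Let $X,Y,I,Z$ be the expected payments of the winner in $\mathcal A_\pi,\mathcal A_0,\mathcal A_1,\mathcal A_2$ respectively, counting $0$ when there is no sale. Clearly $Z\ge u/n^2$.

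**Lemma 3.** *In every realization, the rewards total at most $u/n^2$ in each of $\mathcal A_\pi$ and $\mathcal A_0$, and $O(w/L)$ in $\mathcal A_1$.*

*Proof.* The first bound follows from $T_j\le u/K$.

In $\mathcal A_1$ we have $T_j\le v^{(3)}(R\setminus\{j\})/L^2\le w/L^2$, so assume $w>0$. Buyers with $t_j<w/K^2$ have $T_j\le w/K$ and together receive at most $w/n^2$. It remains to show that only $O(L)$ other buyers are rewarded.

Such a buyer $j$ qualifies, say through $R'$ and $x_j$, and has $T_j>f_j$. Hence
$$v^{(3)}(R\setminus\{j\})>L^2f_j\ge v^{(3)}(R'\setminus\{j\}).$$
So $R'$ omits one of the four top-ranked buyers of $R$, say $h$, and $j$ dominates $h$. Group the rewarded buyers by $h$. Each of the four groups is a chain.

Let $j$ dominate $j'$ within a group, and let $R'$ be the set belonging to $j$. By Fact 2(c), $j'\notin R'$. Since $x_j\in R'$, the buyer $x_j$ is neither equal to nor dominated by $j'$. By Fact 2(c) again, she does not dominate $j'$. So $x_j$ is a rival of $j'$, and
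$$v_{x_{j'}}\ge2m_{j'}\ge2v_{x_j}.$$
The bids $v_{x_j}$ therefore at least double along the chain. They are all at least $w/(K^2L)$, and at most two exceed $w$. Each group has at most $\log_2(K^2L)+3=O(L)$ members. ∎

### 6.4 The sales

Call the profile *regular* if $w>0$ and $u\le Kw/\lambda^2$. Call $j$ a *gate* if she is a contender, $v_j\ge w/\lambda^2$, and she dominates a buyer whose bid is at least $\max(2m_j,w/\lambda)$.

**Lemma 4.** *The following hold, with probabilities conditional on the rules $\pi$.*

(a) *Suppose a contender $i$ has $\lambda w<y\le v_i$, where $y=\max(m_i,\pi_i)$. Then $\mathcal A_\pi$ sells to her at price $y$ with probability $\Omega(\rho)$. The same holds for $\mathcal A_0$ with $y=m_i$.*

(b) *If the profile is regular, then $Y=\Omega(w/L)$.*

(c) *Suppose the profile is regular and has at most three gates. If $\Psi\ge w/\lambda$, then $Y=\Omega(\rho\Psi)$. If $\max(2\Psi,w/\lambda)<\pi_i\le v_i$, then $\mathcal A_\pi$ sells to $i$ at price $\pi_i$ with probability $\Omega(\rho)$.*

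(d) *If $w>0$ and there are at least four gates, then $I=\Omega(\rho\lambda w)$.*

*Proof.* We begin with two observations about $\mathcal A_\pi$ and $\mathcal A_0$. Let
$$D=\{j:\ v_j\ge w/K>v^{(2)}(O_j)\}.$$
By Fact 2(d), $|D|\le2$. Suppose that $w>0$ and that there is a level $\Lambda\in[w/\lambda^2,\lambda w]$.

*Observation 1. A buyer outside $D$ who blocks anyone is an active contender with bid at least $\Lambda$.*

If $v_j<w/K$, then $j$ is not among the top three. So $T_{ij}\ge w/K>v_j$, and she blocks nobody. If $v_j\ge w/K$ and $j\notin D$, then $v^{(2)}(O_j)/K\ge w/K^2>\Lambda/B$. So $f_j\ge\Lambda$.

*Observation 2. Suppose also that the profile is regular, that $i$ is an active contender with $v_i\ge\Lambda$, and that $D\setminus\{i\}$ is inactive. Among $i$ and her dominators, let $j^*$ be the first active contender with bid at least $\Lambda$. Then $j^*$ wins in $\mathcal A_0$. She pays at least $m_{j^*}$, and at least $\Lambda$ unless $j^*=i\in D$.*

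By Observation 1, $j^*$ is unblocked. Regularity gives $u/K\le\Lambda$, so every active $j$ has $f_j\le\Lambda$ and $T_j\le\Lambda$. Hence $j^*$ wins. If $j^*\notin D$, her floor is at least $\Lambda$, as shown above.

**Part (a).** Since $v_i>w$, buyer $i$ is one of the top two. So $v^{(2)}(O_i)\le w$ and $T_i\le w$. With constant probability $i$ is active, while the other top-two buyer, if any, and $D\setminus\{i\}$ are inactive.

If $w=0$, this suffices: all remaining bids are $0$, nobody blocks $i$, and $f_i=0$. If $w>0$, require also a level $\Lambda\in(w,\lambda w]$, which has probability $\Omega(\rho)$. Only the top two bids can reach $\Lambda$, so $i$ is unblocked by Observation 1. Also $f_i\le\Lambda<y$. In both cases $i$ wins and pays $y$.

**Part (b).** If $\Psi\ge w$, let $i$ be a contender with $m_i=\Psi$. Otherwise the top three buyers are contenders and form a chain. In that case let $i$ be the last of them, so that $i\notin D$.

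With probability $\Omega(1/L)$ there is a level $\Lambda\in(w/2,w]$, buyer $i$ is active, and $D\setminus\{i\}$ is inactive. By Observation 2, the winner then pays at least $w/2$.

**Part (c).** For the first assertion, let $i$ be a contender with $m_i=\Psi$. For the second, the given $i$ is a contender because $v_i>\Psi$. In both cases $v_i\ge w/\lambda$. With probability $\Omega(\rho)$, there is a level $\Lambda\in(w/\lambda^2,w/\lambda]$, buyer $i$ is active, and all other gates and members of $D$ are inactive. Assume this event.

For the first assertion, apply Observation 2. If $j^*=i$, she pays at least $\Psi$. Otherwise $j^*$ is an active contender with bid at least $w/\lambda^2$ who dominates $i$. She is not a gate, so $2m_{j^*}>v_i\ge\Psi$, and she pays more than $\Psi/2$.

For the second assertion, any $j$ blocking $i$ would be an active contender with $v_j\ge\Lambda$. Since $v_i>2\Psi\ge2m_j$, she would be a gate, which is impossible. So $i$ is unblocked. Her floor, $T_i$ and $m_i$ are all less than $\pi_i$, so she wins and pays $\pi_i$.

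**Part (d).** We now work in $\mathcal A_1$. Let $i$ be the last gate, and let $x$ be a buyer she dominates with $v_x\ge\max(2m_i,w/\lambda)$. The earlier gates lie in $O_i$, so $t_i\ge w/\lambda^2$. The gates and $x$ give at least five bids of at least $w/\lambda^2$. So after any two buyers are removed from $R$, the third highest bid is still at least $w/L$.

Let $D'$ be the set of $j$ with $v_j\ge y>t_j$ for $y=w/L^3$ or for $y=w/(KL)$. Then $|D'|\le6$ and $i\notin D'$. With probability $\Omega(1/\ln L)$, there is a level $\Lambda\in(w/(2\lambda^2),w/\lambda^2]$, buyer $i$ is active, and $D'$ is inactive. Assume this event, and consider an active buyer $j$.

*Case 1: $v_j<w/(KL)$.* Every $T_{i'j}$ is at least $w/(KL)$, so $j$ blocks nobody.

*Case 2: $w/(KL)\le v_j<w/L^3$.* Here $t_j\ge w/(KL)$. Every $T_{i'j}$ is at least $\min(w/L^3,w/L)>v_j$, so $j$ blocks nobody.

*Case 3: $v_j\ge w/L^3$.* Here $\Lambda/B<w/L^4\le t_j/L\le w/L\le\Lambda$, so $f_j=\Lambda$.

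Among $i$ and her dominators, let $j^*$ be the first active contender with bid at least $\Lambda$. By the three cases she is unblocked and has floor $\Lambda$. She qualifies with $R'=R$ and the buyer $x$, because $m_{j^*}\le m_i$, $t_{j^*}/L\le w/\lambda$ and $w\le L\Lambda$. Since $T_{j^*}\le w/L^2\le\Lambda$, she wins and pays at least $\Lambda$.

Thus $I=\Omega\big(w/(\sqrt L\ln L)\big)$. This is $\Omega(\rho\lambda w)$, since $\rho\lambda=L^{-3/4}\ln L$. ∎

### 6.5 Proof of Theorem 3

Let $W=X+Y+I+Z$.

**Part 1: $\mathrm{Rev}_{\mathcal M}(\theta)\le O(W/\rho)$.** We find a threshold $y_0$ with three properties:

- $y_0=O(W/\rho)$;
- $v^{(5)}(R)\le y_0$;
- whenever $y_0<\pi_i\le v_i$, the auction $\mathcal A_\pi$ sells to $i$ at price $\pi_i$ with conditional probability $\Omega(\rho)$.

*Case 1: the profile is not regular, or it has at least four gates.* Take $y_0=\max(2\Psi,\lambda w)$. If the profile is not regular, then $\lambda w\le\lambda^3u/K\le Z$. Otherwise $\lambda w=O(I/\rho)$ by Lemma 4(d). If $\Psi>\lambda w$, then Lemma 4(a), applied in $\mathcal A_0$ to a contender with $m_i=\Psi$, gives $\Psi=O(Y/\rho)$. This proves the first property, and the second is clear. A buyer with $y_0<\pi_i\le v_i$ is a contender with $m_i<\pi_i$, so the third follows from Lemma 4(a).

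*Case 2: the profile is regular and has at most three gates.* Take $y_0=\max(2\Psi,w/\lambda)$. Lemma 4(b) gives $w/\lambda=O(LY/\lambda)=O(Y/\rho)$. Lemma 4(c) then gives the first and third properties. If the top five bids all exceeded $y_0$, those buyers would be a chain of contenders, and the first four would be gates. So the second property holds too.

By Lemma 1 and the first and third properties, the payment of every buyer in $\mathcal M$ satisfies
$$p_i\le e\,\mathbb E\big[\pi_i\mathbf 1\{\pi_i\le v_i\}\big]\le ey_0+O(X/\rho)=O(W/\rho).$$
Apply this to the top four buyers. By individual rationality, the others together pay at most $\sum v_ig_i\le v^{(5)}(R)\le y_0$.

**Part 2: financing the rewards.** We always have $w/L=O(Y+Z)$. This follows from Lemma 4(b) if the profile is regular, and from $w\le Z$ if it is not. By Lemma 3, there is therefore an absolute constant $C$ such that the expected revenues of $\mathcal A_\pi,\mathcal A_0,\mathcal A_1,\mathcal A_2$ are at least
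$$X-Z,\qquad Y-Z,\qquad I-C(Y+Z),\qquad Z .$$
Run them with probabilities proportional to $1$, $C+1$, $1$ and $2C+3$. The expected revenue is at least $W/(3C+6)$. This is non-negative, and by Part 1 it is at least a constant times $\rho\,\mathrm{Rev}_{\mathcal M}(\theta)$. ∎

## 7 Summary and Plans of Extension

Under correlated priors, the randomized auctions characterized in [2] can earn far more than deterministic ones. The worst-case factor is $\Theta(n)$ if the deterministic auction must be deficit-free, and $\Theta(\log n/\log\log n)$ otherwise. By averaging, both lower bounds also hold against lotteries over the respective deterministic classes.

Two questions remain. The constant in Theorem 1 lies between $1$ and $e$, and we have not determined it. Also, Theorem 2 correlates the values with the network. We do not know whether, with deficits allowed, the gap is bounded when the two are independent.
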